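# Connected Cooperative Coverage with an Unlimited Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connected coverage, a given number of UAVs must visit all regions of a topologic graph and return to a base, without losing multi-hop contact with it. This problem is PSPACE-complete. We ask whether a graph can be covered at all when the fleet is as large as we wish. If UAVs may share a region, we prove that this question is in P and that a fastest mission is computable in polynomial time. In that model the complexity drops at a quadratic fleet size: with $N$ regions, coverage is PSPACE-complete for fleets of at least $N^2/9$ UAVs and in P for fleets of at least $(N-1)^2$. If each region other than the base holds at most one UAV, we prove that the question is PSPACE-complete, even on symmetric graphs and even on neighbor-communicable graphs. It is in P on graphs that are both, and on graphs where UAVs can hover everywhere. Finally, with shared regions, binary flight times and no communication in flight, the question is polynomial-time equivalent to mean-payoff games.

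## 1 Introduction

A fleet of unmanned aerial vehicles (UAVs) that inspects a disaster area must report to a base, so some UAVs serve as relays for the others. When a planner finds no mission, the operator needs to know why. Would more UAVs help, or is the area impossible to cover?

Charrier, Schwarzentruber and Soulier [CSS18] model the area by a *topologic graph*, with directed edges for moves and undirected edges for communication. Moves need not be reversible, and UAVs need not be able to hover. They prove that coverage by a given number of UAVs is PSPACE-complete, and NP-complete when a unary bound on the length is given. Both results hold for *neighbor-communicable* graphs, in which every move is also a communication link.

Their construction for these graphs depends on a shortage of UAVs: it contains paths that are too long for the fleet to bridge. In this paper we remove the shortage and ask whether *some* fleet covers the graph. Scherer and Rinner [SR19] gave a greedy test for the case where all moves are reversible, UAVs can hover everywhere, and regions can be shared. To our knowledge, the question has not been studied for general topologic graphs.

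The answer depends on a convention. In [CSS18], a region other than the base holds at most one UAV; we call this the *exclusive* model. The follow-up [CQSS19] drops this rule; we call this the *shared* model. For a given fleet, both models are PSPACE-complete. For an unlimited fleet, we obtain the following classification.

| Topologic graphs | Shared | Exclusive |
|---|---|---|
| arbitrary | P | PSPACE-complete |
| symmetric | P | PSPACE-complete |
| neighbor-communicable | P | PSPACE-complete |
| symmetric and neighbor-communicable | P | P |
| reflexive | P | P |

We prove three further results in the shared model, where $N$ is the number of regions.

- Every coverable graph can be covered in $2N-2$ steps by $(N-1)^2$ UAVs. A mission of minimum length, over all fleet sizes, is computable in polynomial time.
- The quadratic bound is tight up to a constant factor. Some coverable graphs need more than $N^2/9$ UAVs, and coverage stays PSPACE-complete for fleets of at least $N^2/9$ UAVs.
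- If moves have durations written in binary, and UAVs communicate only when they are on regions, the question is polynomial-time equivalent to solving mean-payoff games.

Section 2 gives the definitions and Section 3 the upper bounds. Section 4 presents the tiling-like problem used for the lower bounds of Section 5. Section 6 treats flight times, and Section 7 discusses related work.

## 2 Definitions

### 2.1 Topologic graph

**Definition 1 (Topologic graph).** A *topologic graph* $G=(V,\to,\sim)$ has a finite set $V$ of regions containing a base $B$, a move relation $\to$ with $B\to B$, and a symmetric communication relation $\sim$.

We write $N=|V|$ and assume $N\ge2$. The graph is *reflexive* or *symmetric* if $\to$ is. It is *neighbor-communicable* if $u\to v$ implies $u\sim v$. A set $S\subseteq V$ is *connected* if it contains $B$ and induces a connected subgraph of $(V,\sim)$. The *reverse* of $G$ is obtained by reversing all moves.

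### 2.2 Executions

**Definition 2 (Configuration).** A *configuration* of $n$ UAVs is a tuple $c\in V^n$ whose *occupied set* $\{B,c_1,\dots,c_n\}$ is connected. The *shared* model allows all configurations. The *exclusive* model allows only those in which no region other than $B$ occurs twice.

**Definition 3 (Execution).** An *execution* of length $\ell$ is a sequence $c^0,\dots,c^\ell$ of allowed configurations with $c^t_i\to c^{t+1}_i$ for all $i$ and all $t<\ell$. It is *covering* if $c^0=c^\ell=(B,\dots,B)$ and every region is occupied at some time. A graph is *coverable* if it has a covering execution for some $n$.

As in [CSS18], UAVs are interchangeable, and two UAVs may exchange positions in one step. Spare UAVs can always wait at the base.

**Example 1.** Take the moves $B\to u\to x\to o\to B$ and $x\to p\to x$, with communication exactly along the moves. In the shared model, a long train of UAVs following the walk $B,u,x,p,x,o,B$ covers the graph. In the exclusive model, no fleet does. Indeed, a UAV on $p$ has just left $x$, so $o$ is empty. It is about to enter $x$, so $u$ is empty. It is therefore cut off from the base.

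### 2.3 Decision problems

**Definition 4 (Coverage problems).** In either model, with $n$ and $\ell$ in unary:

- **Coverage**: given $G$ and $n$, is there a covering execution with $n$ UAVs?
- **bCoverage**: given $G$, $n$ and $\ell$, is there one with $n$ UAVs and length at most $\ell$?
- **uCoverage**: given $G$, is $G$ coverable?

The first two problems come from [CSS18]. The third, with an unlimited fleet, is our subject.

## 3 Complexity: upper bounds

### 3.1 The shared model

Write $S\leadsto S'$ if every region of $S$ has a $\to$-successor in $S'$ and every region of $S'$ has a $\to$-predecessor in $S$. A *trace* is a sequence of connected sets $S_0\leadsto\dots\leadsto S_\ell$. It is *closed* if $S_0=S_\ell=\{B\}$, and *covering* if moreover $\bigcup_t S_t=V$.

**Lemma 1.** *In either model, the occupied sets of a covering execution form a covering trace. In the shared model, every covering trace arises in this way from an execution with $\sum_t(|S_t|-1)$ UAVs.*

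*Proof.* The first claim is immediate. For the second, consider each pair $(v,t)$ with $v\in S_t\setminus\{B\}$. Choose predecessors in $S_{t-1},\dots,S_0$ and successors in $S_{t+1},\dots,S_\ell$, and let one UAV follow the resulting walk. The occupied set at time $t$ is then exactly $S_t$. $\square$

**Proposition 1.** *In the shared model, a coverable graph has a covering trace that strictly increases from $\{B\}$ to $V$ and then strictly decreases. Hence it has a covering execution of length at most $2N-2$ with $(N-1)^2$ UAVs.*

*Proof.* Let $S_0,\dots,S_\ell$ be a covering trace and put $U_t=S_0\cup\dots\cup S_t$. Each $U_t$ is connected. The relation $\leadsto$ is preserved by unions, so from
$$\{B\}\leadsto S_0,\quad S_0\leadsto S_1,\quad\dots,\quad S_t\leadsto S_{t+1}$$
we get $U_t\leadsto U_{t+1}$. Deleting repetitions gives a strictly increasing trace from $\{B\}$ to $V$. In the same way, the sets $S_t\cup\dots\cup S_\ell$ give a strictly decreasing trace from $V$ to $\{B\}$.

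Join the two traces at $V$. The result has length at most $2N-2$, and Lemma 1 realizes it with at most $(N-1)+2(1+\dots+(N-2))=(N-1)^2$ UAVs. $\square$

**Proposition 2.** *In the shared model, **uCoverage** is in P. For a coverable graph, one can compute in polynomial time a covering execution that has minimum length over all fleet sizes and uses fewer than $2N^2$ UAVs. Consequently, **Coverage** is in P when $n\ge(N-1)^2$, and **bCoverage** is in P when $n\ge2N^2$.*

*Proof.* Fix $\ell$. Start with $X_0=X_\ell=\{B\}$ and $X_t=V$ for $0<t<\ell$. As long as possible, delete from some $X_t$ a region $v\neq B$ that has no predecessor in $X_{t-1}$, or no successor in $X_{t+1}$, or no communication path to $B$ inside $X_t$. There are at most $N\ell$ deletions.

For every closed trace $S_0,\dots,S_\ell$, each deletion preserves the inclusions $S_t\subseteq X_t$. When the procedure stops, $X_0,\dots,X_\ell$ is itself a closed trace. So a covering trace of length $\ell$ exists if and only if the final sets $X_t$ cover $V$.

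By Proposition 1, it suffices to try all $\ell\le2N-2$. For the least successful $\ell$, Lemma 1 builds an execution with at most $(N-1)(2N-3)$ UAVs. The last sentence of the statement follows from this and Proposition 1, since spare UAVs can wait at $B$. $\square$

### 3.2 The exclusive model

**Proposition 3.** *In the exclusive model, every coverable graph can be covered by $2N-2$ UAVs, and **uCoverage** is in PSPACE.*

*Proof.* Before any step, at most $N-1$ UAVs are away from the base. During the step, at most $N-1$ leave the base. So $2N-2$ UAVs can reproduce any covering execution by reusing those that have returned. We guess such an execution step by step, storing only the current configuration and the visited regions, and apply Savitch's theorem [Sav70]. $\square$

**Proposition 4.** *Suppose that $G$ is reflexive, or is both symmetric and neighbor-communicable. Then $G$ is coverable in the exclusive model if and only if it is coverable in the shared model. So **uCoverage** is in P on these graphs.*

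*Proof.* Exclusive executions are shared executions. Conversely, assume that $G$ is coverable in the shared model.

Let $G$ be reflexive, and let $U_0\subset\dots\subset U_p=V$ be the increasing trace of Proposition 1. Order the regions by the first $U_t$ that contains them, breaking ties by communication distance from $B$ inside that $U_t$. Every $v\ne B$ then has a $\to$-predecessor and a $\sim$-neighbor earlier in the order.

Fill the regions in this order, with one UAV on each. To fill $v$, take a simple path of moves from $B$ to $v$ through earlier regions. All UAVs on this path advance by one step, a new UAV enters it from $B$, and the other UAVs hover. This eventually fills $V$. The decreasing trace gives a way of filling the reverse of $G$ in the same manner. Played backwards, it brings all UAVs home.

Now let $G$ be symmetric and neighbor-communicable. Every region $v$ lies at the end of a simple path of moves from $B$. Send one UAV per step along this path until the first one reaches $v$, then play these steps backwards. Repeat for each $v$. $\square$

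## 4 The row problem

We use a variant of corridor tiling in which each column has its own rules.

**Definition 5 (Row problem).** A *row system* has pairwise disjoint finite alphabets $\Sigma_1,\dots,\Sigma_k$, horizontal relations $H_i\subseteq\Sigma_i\times\Sigma_{i+1}$ and vertical relations $R_i\subseteq\Sigma_i\times\Sigma_i$. A *row* is a tuple $w\in\Sigma_1\times\dots\times\Sigma_k$ with $(w_i,w_{i+1})\in H_i$ for all $i<k$. The system also specifies two distinct rows $s$ and $e$, neither of which shares a letter with any other row.

A *solution* is a sequence of rows $w(0)=s,\dots,w(L)=e$ with $(w_i(t),w_i(t+1))\in R_i$ for all $i$ and all $t<L$. The *row problem* asks whether a solution exists.

Given $E\subseteq\Gamma^2$, an *$E$-word* is a word over $\Gamma$ in which all pairs of consecutive symbols belong to $E$.

**Theorem 1 (Wrochna [Wro18]).** *There are a finite alphabet $\Gamma$ and a relation $E\subseteq\Gamma^2$ for which the following problem is PSPACE-complete. Given two $E$-words of equal length, can one be turned into the other by changing one symbol at a time, passing only through $E$-words?*

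**Lemma 2.** *The row problem is PSPACE-hard on each of the following two families of systems.*

*(a) Every $R_i$ is reflexive and symmetric.*

*(b) Every $R_i$ omits exactly one pair $(\alpha_i,\beta_i)$, and $\alpha_i\notin\{\beta_i,e_i\}$. Moreover, if there is a solution, there is one in which no $\alpha_i$ occurs in two consecutive rows.*

*Proof.* (a) Let $u,v$ be $E$-words of length $k+1\ge2$. The alphabet $\Sigma_i$ consists of a copy of $E$ and two new letters $s_i,e_i$. The relation $H_i$ consists of $(s_i,s_{i+1})$, $(e_i,e_{i+1})$ and all pairs $((a,b),(b,c))$. The relation $R_i$ is the least reflexive and symmetric relation that relates:

- $s_i$ to $(u_i,u_{i+1})$;
- $e_i$ to $(v_i,v_{i+1})$;
- any two elements of $E$ that agree in some coordinate.

The rows other than $s$ and $e$ are the $E$-words of length $k+1$. Two such words may be consecutive exactly when they do not differ at two adjacent positions. In that case the changes can be made one at a time through $E$-words. Apart from itself, $s$ is related only to $u$, and $e$ only to $v$. So a solution exists if and only if $u$ can be turned into $v$.

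(b) In the system just built, replace each letter other than $s_i,e_i$ by two copies that inherit its relations. This preserves solvability. By taking a shortest solution and alternating the copies, we get a solution in which no letter occurs in two consecutive rows.

Next, replace column $i$ by consecutive copies of itself, linked horizontally by equality. There is one copy for each pair $(\alpha,\beta)\notin R_i$ with $\alpha\neq e_i$, and it forbids only that pair. At least one such pair exists, namely $(s_i,e_i)$, and $\alpha\ne\beta$ by reflexivity. Old solutions give new solutions. A new solution, cut at the first occurrence of $e$, gives an old one, because no letter $e_i$ occurs earlier. $\square$

## 5 Complexity: lower bounds

### 5.1 Quadratic fleets in the shared model

**Theorem 2.** *In the shared model, **Coverage** is PSPACE-complete even on instances with $n\ge N^2/9$. Moreover, there are arbitrarily large coverable graphs that need more than $N^2/9$ UAVs.*

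*Proof.* **Coverage** is PSPACE-complete in the shared model, with a loop at the base [CQSS19, Theorem 13 and Lemma 14]. Let $(G_0,n_0)$ be an instance with base $B_0$ and $N_0$ regions. Put $m=10N_0$ and $K=2m(m+2)$.

**Description of $G$.** Add to $G_0$ a new base $B$ and regions $f_1,\dots,f_{2m}$, $p_1,\dots,p_m$ and $q_1,\dots,q_{m+1}$. The new moves are $B\to B$ and
$$B\to f_i\to p_1\to\dots\to p_m\to B\quad(1\le i\le 2m),\qquad B\to q_1\to\dots\to q_{m+1}\to B_0\to B.$$
Add the links $B\sim f_1\sim\dots\sim f_{2m}$ and $B\sim p_j$ for all $j$. Finally, link $f_{2m}$ to every $q_j$, to $B_0$, and to every $\sim$-neighbor of $B_0$ in $G_0$.

**Fact 1.** *Whenever a UAV is in $G_0$, at least $K$ UAVs are outside $G_0$.*

*Proof.* A UAV that is in $G_0$ at time $t$ was in $G_0$ or on some $q_j$ at each of the times $t-m-1,\dots,t$. At these $m+2$ times, its connection required all the $f_i$ to be occupied. A UAV on some $f_i$ at time $t-j$ is, at time $t$, on $f_i$ if $j=0$, on $p_j$ if $1\le j\le m$, and on $B$ if $j=m+1$. These are therefore $2m(m+2)$ distinct UAVs. $\square$

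We show that $n_0$ UAVs cover $G_0$ if and only if $K+n_0$ UAVs cover $G$.

($\Rightarrow$) The cycles through the $f_i$ have length $m+2$, so $K$ UAVs circulating on them keep every $f_i$ occupied. Meanwhile, the other $n_0$ UAVs fly together to $B_0$, cover $G_0$ and return to $B$. The circulating UAVs then stop as they reach $B$.

($\Leftarrow$) By Fact 1, at most $n_0$ UAVs are in $G_0$ at any time. List their positions, and pad the list to length $n_0$ with copies of $B_0$. This is a configuration of $G_0$, because a communication path can leave $G_0$ only from $B_0$ or one of its neighbors. UAVs enter and leave $G_0$ only at $B_0$, and $B_0\to B_0$. So, up to renaming the UAVs, the successive lists form a covering execution of $G_0$.

Finally, $G$ has $N=4.1m+2$ regions, and $9K=18m^2+36m\ge N^2$. This proves the first claim. For the second, take any coverable $G_0$. Then $G$ is coverable, and by Fact 1 it needs more than $K$ UAVs. $\square$

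### 5.2 Symmetric graphs in the exclusive model

**Theorem 3.** *In the exclusive model, **uCoverage** is PSPACE-complete on symmetric graphs.*

*Proof.* Membership is Proposition 3. For hardness, take a row system as in Lemma 2(a).

**Description of $G$.** The regions are $B$, $h$, $g$, two *centers* $x_i^-,x_i^+$ for each column, and three regions $a^-,a^0,a^+$ for each letter $a$. The following moves are present in both directions:

- $B\to B$, and $B\to x_i^\pm\to a^\pm$ for $a\in\Sigma_i$, with equal signs;
- $B\to s_i^0$, and $a^0\to b^0$ for $(a,b)\in R_i$;
- $e_k^0\to h$ and $h\to h$, and $g\to v$ for every region $v$.

The communication links are:

- $B\sim x_i^\pm$ for all $i$, and $B\sim a^-$ for $a\in\Sigma_1$;
- $a^-\sim a^0\sim a^+$ for every letter $a$, and $a^+\sim b^-$ for $(a,b)\in H_i$;
- $h\sim v$ for every region $v$.

We call the sets $\Sigma_1^-,\Sigma_1^0,\Sigma_1^+,\Sigma_2^-,\dots,\Sigma_k^+$ the *layers*, in this order.

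**Intuition.** UAVs cannot hover in $\Sigma_i^\pm$, so these layers hold one UAV each, however large the fleet is. They isolate the layer $\Sigma_i^0$, which stores the current letter of column $i$.

We show that the system has a solution if and only if $G$ is coverable.

($\Rightarrow$) At time 1, put a UAV on each center. At time 2, move these UAVs to the regions $s_i^\pm$, and send new UAVs to the centers and to the regions $s_i^0$.

To pass from a row $w$ of the solution to the next row $w'$, move $w_i^0\to (w'_i)^0$, $w_i^\pm\to x_i^\pm$ and $x_i^\pm\to (w'_i)^\pm$ for all $i$. All these configurations are connected and exclusive. A row can also be repeated, since the $R_i$ are reflexive.

Once $e$ is reached, the UAV on $e_k^0$ moves to $h$ and hovers there, while the others keep repeating $e$. Connectivity is now automatic. One more UAV visits the unvisited regions through $g$ and returns to $B$. Playing the first part backwards then brings all UAVs home.

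($\Leftarrow$) In a covering execution, let $T$ be the first time at which $h$ is occupied. Before $T$ the region $g$ is empty, since it communicates only with $h$. So $e_k^0$ is occupied at time $T-1$.

**Fact 2.** *Before time $T$, each layer has at most one occupied region. If $\Sigma_k^0$ has one, then the occupied regions of $\Sigma_1^0,\dots,\Sigma_k^0$ spell a row.*

*Proof.* A UAV in $\Sigma_i^\pm$ was on $x_i^\pm$ one step earlier, which proves the first claim for these layers.

Let $a^0$ be occupied, with $a\in\Sigma_i$, and take a simple communication path of occupied regions from $B$ to $a^0$. It avoids $h$, $g$ and the centers. Its first visit to any layer comes from the preceding layer, or from $B$ in the case of $\Sigma_1^-$. For a layer $\Sigma_j^\pm$, the first visit is the only one.

Hence a region $b^+$ on the path directly follows $b^0$. It follows that a region $b^0$ on the path directly follows its other neighbor $b^-$. The path is therefore
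$$B,\ w_1^-,w_1^0,w_1^+,\ \dots,\ w_i^-,w_i^0,$$
with $w_i=a$ and $(w_j,w_{j+1})\in H_j$ for $j<i$. In particular $a^-$ is occupied, so $a^0$ is the only occupied region of $\Sigma_i^0$. Taking $i=k$ gives the second claim. $\square$

At time $T-1$ the spelled row ends with $e_k$, so it is $e$. Suppose that a row $w\ne s$ is spelled at a time $t<T$. It contains no letter of $s$, so each of its $k$ UAVs came from within its own layer. By Fact 2, a row was also spelled at time $t-1$, and it is related to $w$ by the $R_i$. No row is spelled at time 0. Going backwards from $T-1$, we must therefore meet $s$, and this gives a solution. $\square$

**Remark.** The hardness persists if each region other than $B$ may hold $c$ UAVs, for any fixed $c\ge1$. Give each center $c-1$ extra leaves, joined to it by moves in both directions. Put all extra leaves on one communication path starting at $B$, and link $\Sigma_1^-$ to the far end of this path instead of $B$. Before time $T$, the leaves of a center hold at most $c$ UAVs in total, and all extra leaves are occupied whenever a layer is. So each $\Sigma_i^\pm$ again has at most one occupied region. The rest of the proof is the same, with $c$ UAVs on each center in the forward direction.

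### 5.3 Neighbor-communicable graphs in the exclusive model

In a neighbor-communicable graph, a train of UAVs can follow any simple path from the base. We therefore cannot stop a large fleet from reaching a region. The reduction must instead control how the UAVs get back.

**Theorem 4.** *In the exclusive model, **uCoverage** is PSPACE-complete on neighbor-communicable graphs.*

*Proof.* Membership is Proposition 3. For hardness, take a row system as in Lemma 2(b).

**Carousels.** A *carousel of depth $D$* consists of a center $x$ and:

- an *entry lane* $u_D,\dots,u_1$, with moves $B\to u_D\to\dots\to u_1\to x$;
- an *exit lane* $o,o'$, with moves $x\to o\to o'\to B$;
- a *return lane* $m_{D-1}\to\dots\to m_1\to m_0$, where $m_0=x$;
- some *ports*, where a port $p$ has a *delay* $d\in\{1,\dots,D\}$ and moves $x\to p\to m_{d-1}$.

A UAV on $u_d$, on $m_d$, or on a port of delay $d$ is forced to reach $x$ exactly $d$ steps later.

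**Description of $G$.** The graph consists of $B$ and $k+1$ disjoint carousels. Its only moves are $B\to B$ and those of the carousels.

- For $1\le i\le k$, the carousel $C_i$ has depth 3. Its ports are pairs (letter, delay): $(\alpha_i,3)$, $(\beta_i,2)$, and both $(a,1)$ and $(a,2)$ for every other $a\in\Sigma_i$.
- The control carousel $C_0$ has depth 2. It has a port $h$ of delay 1 and ports $z,r$ of delay 2. We call $h$, $z$, $r$ and the region $o$ of $C_0$ the *gates*.

Every move is a communication link. The other links are the following.

- In each $C_i$ with $i\ge1$, we have $o\sim B$ and $m_2\sim x$.
- Every port of $C_1$ is linked to $B$. A port $(a,d)$ of $C_i$ is linked to a port $(b,d')$ of $C_{i+1}$ when $(a,b)\in H_i$.
- The gate $r$ is linked to all ports of $C_k$, the gate $z$ to those with letter $s_k$, and the gate $o$ to those with letter $e_k$.
- The gate $h$ is linked to all regions.

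**Intuition.** Three UAVs circulate in $C_i$ and display one letter per step on its ports. Displaying $\alpha_i$ and then $\beta_i$ would cause a collision. A visit to $z$ requires the row $s$, and traps the UAVs of $C_0$ until the row $e$ is displayed.

We show that the system has a solution if and only if $G$ is coverable.

($\Leftarrow$) Fix a covering execution.

**Fact 3.** *In every carousel and at every time $t$:*

1. *at most one region among $o$ and the ports is occupied;*
2. *if a port or a region $m_d$ with $d\ge1$ is occupied, the entry lane has an empty region;*
3. *if a port of delay $d$ is occupied, no port of delay $d-1$ is occupied at time $t+1$.*

*Proof.* The regions in item 1 all have $x$ as their only predecessor. In item 2, the UAV reaches $x$ after some $d\le D$ steps, so $u_d$ must be empty. In item 3, the two UAVs would both reach $x$ at time $t+d$. These forced moves do take place, because all UAVs end at $B$. $\square$

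**Fact 4.** *Suppose that, in $C_0$, one of $z,r,m_1$ is occupied, $h$ is empty, and the entry lane and the exit lane each have an empty region. Then the occupied ports of $C_1,\dots,C_k$ spell a row, and the one in $C_k$ is linked to an occupied gate.*

*Proof.* Take a simple communication path of occupied regions from $z$, $r$ or $m_1$ to $B$. It cannot traverse the entry lane or the exit lane of $C_0$. So it leaves $C_0$ by a link from a gate to a port of $C_k$. It cannot come back, since only one gate is occupied.

From a port of $C_i$, the path cannot continue inside $C_i$. Indeed, $h$ is empty, and by Fact 3 the other ports and $o$ are empty and the entry lane is broken, so there would be no way out. The path therefore runs through the unique occupied ports of $C_k,C_{k-1},\dots,C_1$, which spell a row. $\square$

Let $t_0$ be a time at which $z$ is occupied. Let $t_1$ be the first later time at which neither $z$ nor $r$ is occupied.

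For $t_0\le t<t_1$, items 1 and 2 of Fact 3 give the hypotheses of Fact 4. So a row $w(t)$ is spelled. At time $t_0$ the occupied gate is $z$, so $w(t_0)$ ends with $s_k$ and equals $s$.

At time $t_1$, the region $m_1$ of $C_0$ is occupied. The port $h$ is empty by item 3, and the entry lane is broken by item 2. The region $o'$ is empty because $o$ was empty at time $t_1-1$. So Fact 4 gives a row $w(t_1)$. The occupied gate can only be $o$, whence $w(t_1)=e$.

By item 3, the letter $\alpha_i$ is never directly followed by $\beta_i$. Thus $w(t_0),\dots,w(t_1)$ is a solution.

($\Rightarrow$) Let $w(0),\dots,w(L)$ be a solution in which no $\alpha_i$ occurs in two consecutive rows. Put $w(t)=e$ for $t>L$. The execution has three phases.

*Phase 1: visiting the columns.* Four UAVs enter $C_0$ on consecutive steps, and the first two go straight to the exit lane. The occupied regions of $C_0$ are successively
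$$\{u_2\},\ \{u_2,u_1\},\ \{u_2,u_1,x\},\ \{u_2,u_1,x,o\},\ \{u_1,x,o,o'\},\ \{x,h,o'\},\ \{x,h\}.$$
Each of these sets, together with $B$, is connected. The last two UAVs keep exchanging $x$ and $h$, so connectivity is now automatic.

One at a time, further UAVs pass through each port of $C_1,\dots,C_k$ and return to $B$. This visits all regions of these carousels. We then launch UAVs so that at one moment, which we call time $-1$, the carousel $C_0$ holds $\{x,h,u_2\}$ and every other carousel holds $\{x,u_1,u_2\}$.

*Phase 2: displaying the solution.* For $i\ge1$ and $t\ge0$, define
$$d_i(t)=\begin{cases}3&\text{if }w_i(t)=\alpha_i,\\ 1&\text{if }t\ge1\text{ and }w_i(t-1)=\alpha_i,\\ 2&\text{otherwise.}\end{cases}$$
The letter after $\alpha_i$ is neither $\alpha_i$ nor $\beta_i$. So $d_i(t)$ is well defined and $(w_i(t),d_i(t))$ is a port. The UAV on the center of $C_i$ at time $t-1$ moves to this port, and it returns to the center at time $t+d_i(t)$.

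The map $t\mapsto t+d_i(t)$ is the map $t\mapsto t+2$ with some disjoint pairs of consecutive values exchanged. It is thus a bijection onto $\{2,3,\dots\}$. The arrivals at times 0 and 1 come from the entry lane. Exactly one UAV therefore reaches the center at each time. There are no collisions, since two UAVs on the same region would reach the center together. From time 0 on, every UAV of $C_i$ is on the center or linked to it, and the occupied ports form a communication path to $B$.

Meanwhile, $C_0$ holds $\{z,x,u_1\}$ at time 0 and $\{r,x,m_1\}$ at times $1,\dots,L$. It then empties through the sets
$$\{o,x,m_1\},\ \{o',o,x\},\ \{o',o\},\ \{o'\}.\tag{$*$}$$
Its UAVs are connected through $z$ at time 0, through $r$ until time $L$, through $o$ at time $L+1$, and through $o'$ afterwards. All regions of $G$ have now been visited.

*Phase 3: returning.* Since $e_i\ne\alpha_i$, each $C_i$ with $i\ge1$ now holds $\{(e_i,2),x,m_1\}$. Empty $C_k,C_{k-1},\dots,C_1$ in turn through the sets $(*)$, while the others keep circulating. The carousel being emptied is connected through $o$ or $o'$. Those of smaller index are connected through their ports. $\square$

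## 6 Flight times

The motivating scenario of [CSS18] requires broadband communication only while UAVs work on regions, not while they travel. This suggests giving durations to the moves.

**Definition 6 (Timed coverage).** A *timed graph* gives each move $u\to v$ an integer duration $\tau(u,v)\ge1$ in binary, with $\tau(B,B)=1$. A UAV on $u$ at time $t$ starts a move $u\to v$ and is on $v$ at time $t+\tau(u,v)$. In between, it neither needs nor provides communication. Regions are shared, and the occupied set must be connected at every integer time. **tCoverage** asks whether some fleet, starting and ending at $B$, can visit all regions.

An *atom* is an inequality $x\ge\min(y,z)+c$, with integer variables $x,y,z$ and a binary integer constant $c$. Up to negating the variables, satisfiability of a finite set of atoms is the *max-atom problem*. This problem lies in NP $\cap$ coNP and is polynomial-time equivalent to deciding the winner of a mean-payoff game [MSS04, BNR08, AM11].

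**Theorem 5.** ***tCoverage** and the max-atom problem reduce to each other by polynomial-time many-one reductions. Hence **tCoverage** is in NP $\cap$ coNP and is polynomial-time equivalent to mean-payoff games.*

*Proof.* A *schedule* assigns an integer $f(v)$ to each $v\neq B$, with $f(B)=-\infty$, so that every $v\neq B$ satisfies:

1. $f(v)\ge f(u)+\tau(u,v)$ for some move $u\to v$;
2. $f(v)\ge f(w)-\tau(v,w)$ for some move $v\to w$;
3. some communication path from $v$ to $B$ has $f\le f(v)$ throughout.

Let $W$ denote the largest duration.

**Fact 5.** *A timed graph is coverable if and only if it and its reverse both have a schedule.*

*Proof.* The first-visit times of a covering execution form a schedule. Reversing the execution gives a schedule of the reverse graph.

Conversely, let $f$ and $f'$ be schedules of the graph and of its reverse. After adding constants, we may assume $f,f'\le-W$. For $t\in\mathbb Z$, put
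$$F_t=\{v: f(v)\le t\},\qquad F'_t=\{v:f'(v)\le-t\},\qquad S_t=F_t\cap F'_t.$$
Each $F_t$ is connected. Each $v\in F_t$ has a predecessor $u\in F_{t-\tau(u,v)}$ and a successor $w\in F_{t+\tau(v,w)}$. The sets $F'_t$ have the same properties. So do the sets $S_t$, because $S_t=F_t$ for $t\le W$ and $S_t=F'_t$ for $t\ge-W$.

Moreover $S_0=V$, and $S_t=\{B\}$ when $|t|$ is large. As in Lemma 1, one UAV for each pair $(v,t)$ with $v\in S_t\setminus\{B\}$ gives a covering execution. $\square$

**From coverage to atoms.** We express the existence of a schedule by atoms. Reject if $V$ is not connected, or if some region has no predecessor or no successor. Condition 1 is vacuous when $B\to v$, and condition 2 when $v\to B$. Otherwise each has the form $x\ge\min_i(y_i+c_i)$, which splits into atoms with auxiliary variables.

For condition 3, let $\delta(v)$ be the communication distance from $v$ to $B$. Introduce variables $d_j(v)$ for $v\neq B$ and $\delta(v)\le j\le N$. Require $d_j(v)\ge f(v)$ and $f(v)\ge d_N(v)$. When $\delta(v)>1$, also require
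$$d_j(v)\ge\min\{d_{j-1}(u): u\sim v,\ \delta(u)\le j-1\}.$$
By induction on $j$, these inequalities give a walk from $v$ to $B$, with at most $j$ links, on which $f\le d_j(v)$. So they imply condition 3. Conversely, under condition 3 they are satisfied by taking $d_j(v)$ to be the least such bound.

We do the same for the reverse graph, with fresh variables, and apply Fact 5.

**From atoms to coverage.** We may assume $c\neq0$ in every atom, by replacing $x\ge\min(y,z)$ with $x\ge\min(x',x')+1$ and $x'\ge\min(y,z)-1$, where $x'$ is fresh. Then add a variable $\omega$ and the atoms $\omega\ge\min(x,x)+1$ for all other variables $x$. Satisfiability is unchanged.

The regions are $B$, a region $h$, the variables and the atoms. Moves have duration 1 unless stated otherwise.

- We have $B\to B$, $\omega\to h\to h\to B$, and $B\to x\to B$ for every variable $x$.
- For an atom $q$ of the form $x\ge\min(y,z)+c$ with $c>0$, we have $q\to B$, and moves $y\to q$ and $z\to q$ of duration $c$.
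- For such an atom with $c<0$, we have $B\to q$, and moves $q\to y$ and $q\to z$ of duration $-c$.

For each variable $x$, let $q_1,\dots,q_r$ be the atoms with left side $x$, possibly none, and add the links $B\sim q_1\sim\dots\sim q_r\sim x$. Link $h$ to all regions.

Suppose the graph is coverable, and let $f$ give the first-visit times. Let $x$ be a variable with $f(x)<f(h)$. At time $f(x)$, every atom $x\ge\min(y,z)+c$ is occupied. Whatever the sign of $c$, a UAV on this atom is on $y$ or $z$ at time $f(x)-c$. So $f$ satisfies the atom.

This applies to $\omega$, because $h$ is first entered from $\omega$. The atoms of $\omega$ then give $f(x)<f(\omega)<f(h)$ for all other variables. Hence $f$ satisfies all atoms.

Conversely, let $f$ satisfy the atoms. Give each atom the value of its left side, and put $f(h)=f(\omega)+1$. This is a schedule: at an atom, one of conditions 1 and 2 is the atom itself and the other is vacuous, and the remaining conditions are immediate. The reverse graph has the schedule equal to $W$ on the atoms and to $0$ on $h$ and the variables, with communication through $h$. By Fact 5, the graph is coverable. $\square$

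## 7 Related work

Tateo et al. [TBR+18] proved that connected path planning is PSPACE-complete. The corresponding results for coverage are in [CSS18, CQSS19], and [CQSS20] extends the hardness to undirected graphs. In all these results, the number of agents is part of the input. Propositions 2 and 4 show that this is essential for coverage in the shared model and on reflexive graphs, unless P = PSPACE. In Theorems 3 and 4, by contrast, the negative instances cannot be covered by any fleet.

The closest result is by Scherer and Rinner [SR19, Proposition 8]. For undirected moves, with hovering and shared regions, they decide whether the target regions can be visited by repeatedly marking a region that has both a marked move neighbor and a marked communication neighbor. The reflexive case of Proposition 4 is a directed, collision-free version of their idea. Such marking does not suffice without hovering, since a relay must then be replaced at every step and its previous occupant needs somewhere to go.

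Several ingredients come from earlier work. Encoding rows by communication paths, and finishing the coverage with a region linked to all others, are ideas of [CSS18]. Superposing executions of identical agents is a standard argument in parameterized verification [GS92]. The bijection in Phase 2 of Theorem 4 is the usual validity condition for juggling patterns [BEGW94].

Our schedules are close to the AND/OR precedence constraints of Möhring, Skutella and Stork [MSS04]. A recent preprint announces strongly polynomial bounds for mean-payoff games [MPG26]. None of our proofs depends on it, but by Theorem 5 any polynomial algorithm for these games puts **tCoverage** in P.

## 8 Conclusion

The hardness of connected coverage has two separate sources. One is the shortage of UAVs. When regions can be shared it is the only source, and it disappears at $\Theta(N^2)$ UAVs. The other is the combination of exclusive regions with the inability to hover, which no fleet size overcomes.

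The best constant in the quadratic threshold, between $1/9$ and $1$, remains open. Our exclusive reductions let UAVs exchange positions and use links with no geometric meaning. We do not know whether they can be carried out without exchanges, or with communication determined by distance.
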